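# One linearised quadratic term: complete description for totally unimodular systems, universality for balanced matrices and perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an integral polytope with two binary coordinates, we study the polytope obtained by linearising their product. Complete descriptions are known for spanning trees, matroids and bipartite matchings. We give one for every polytope defined by a totally unimodular system with integral right-hand side. It adds two families of inequalities with coefficients $0,\pm1$ to the standard linearisation. For balanced matrices and for perfect graphs, in contrast, every pointed rational cone occurs as a normal cone, up to linear isomorphism. This already happens for $K_4$-free comparability graphs. For hereditary classes of perfect graphs closed under clique sums and under adding a universal node, either all graphs are chordal and the two families suffice, or the polytopes are universal.

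*Keywords:* Polyhedral combinatorics, Complete description, Total unimodularity, Perfect graph, Quadratic zero–one problem

## 1. Introduction and models

Let $A$ be an integral matrix with $n$ columns and $b$ an integral vector such that

$$Ax=b,\qquad x\ge 0 \tag{1}$$

defines a nonempty integral polytope $P$. Inequality systems are brought into this form by slack variables. Let $u\neq v$ be two indices with $x_u,x_v\le 1$ on $P$. The *problem with one quadratic term* reads

$$\text{minimise}\quad c^Tx+\bar c\cdot x_ux_v\qquad\text{subject to}\quad x\in P\cap\mathbb Z^n .$$

Replacing the product by a new variable $y$ leads to the polytope

$$Q(P):=\operatorname{conv}\{(x,y): x\in P\cap\mathbb Z^n,\ y=x_ux_v\}.$$

Optimising over $Q(P)$ takes four linear programs over faces of $P$. For this reason Buchheim and Klein [4] proposed to describe $Q(P)$ for tractable problems and to use its facets as cutting planes for general quadratic objectives. For spanning trees the description was proved by Fischer and Fischer [8] and by Buchheim and Klein [4]. Fischer, Fischer and McCormick [9,10] extended it to matroids and to certain families of monomials. Hupp, Klein and Liers [11] applied the approach to matchings, and Walter [18] found a complete irredundant description in the bipartite case. Products of network flows with separate variables ranging over a simplex are treated in [13].

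These results concern particular problems. We ask how far the approach carries through the general classes of integral systems given by totally unimodular matrices, balanced matrices and perfect graphs.

Put $I:=\{1,\dots,n\}\setminus\{u,v\}$ and $x(J):=\sum_{j\in J}x_j$. Let $\mathcal D_1$ and $\mathcal D_2$ be the sets of pairs $(J,J')$ of disjoint subsets of $I$ for which $Ax=b$ implies

$$x(J)-x(J')=x_u+x_v-1\qquad\text{and}\qquad x(J)-x(J')=x_u-x_v,$$

respectively. The system (QP) consists of (1) and

$$y\ge0,\quad y\le x_u,\quad y\le x_v,\quad y\ge x_u+x_v-1, \tag{2}$$

$$y\le x(J),\qquad (J,J')\in\mathcal D_1, \tag{3}$$

$$x_u-y\le x(J),\qquad (J,J')\in\mathcal D_2. \tag{4}$$

Inequalities (3) and (4) are valid for $Q(P)$. At an integral point their left-hand side is $0$ or $1$, and if it is $1$, then $x(J)-x(J')=1$. The new inequalities of [8] are of type (3). Indeed, the slacks $s_S=|S|-1-x(E(S))$ of the spanning tree polytope satisfy $s_S+s_{S'}-s_{S\cup S'}=x(E(S,S'))-1$ for disjoint node sets $S,S'$. If both edges of the product join $S$ and $S'$, this gives $y\le s_S+s_{S'}$.

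In Section 3 we prove that (QP) describes $Q(P)$ whenever $A$ is totally unimodular. This covers, *e.g.*, network flows, bipartite $b$-matchings, closure problems and interval packing. We also prove it for the stable set polytopes of chordal graphs.

In Section 4 we show that the two larger classes behave very differently. For a nonempty face $F$ of a polytope $R$, the *normal cone* $\mathcal N(R,F)$ consists of the affine functions on $R$ that are nonnegative and vanish on $F$. Its extreme rays correspond to the facets of $R$ containing $F$. We call a family of polytopes *universal* if every pointed rational cone is linearly isomorphic to $\mathcal N(R,F)$ for some faces $F\subseteq R$ of a member of the family. Thus the facet structure of a universal family encodes the vertices of every rational polytope.

We prove that the polytopes $Q(P)$ are universal in each of the following cases:

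- $P$ ranges over the stable set polytopes of $K_4$-free comparability graphs;
- $P$ ranges over the set partitioning polytopes of balanced matrices.

The clique number in the first case is best possible, since triangle-free perfect graphs are bipartite and so fall under Section 3. As consequences we obtain exponentially large facet coefficients and an almost linear lower bound on the Chvátal rank. We also find that adding a single edge to perfect graphs makes their ordinary stable set polytopes universal. Finally, we decide which behaviour occurs for each hereditary class of perfect graphs that is closed under clique sums and under adding a universal node.

Universality theorems for other polytopes appear in [3,7], and complicated facets of another tractable problem were recently found in [14]. Wagler [17] studied stable set polytopes of certain graphs that are one edge away from being perfect. The idea of encoding linear equations by flows in which prescribed pairs carry equal values is due to Itai [12].

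## 2. Notation and previous results

We write $[k]:=\{1,\dots,k\}$ and $r^+:=\max\{r,0\}$. The *pattern* of an integral point of $P$ is $(x_u,x_v)\in\{0,1\}^2$. On integral points of $Q(P)$ the four patterns are indicated by

$$\lambda_{11}=y,\quad \lambda_{10}=x_u-y,\quad \lambda_{01}=x_v-y,\quad \lambda_{00}=1-x_u-x_v+y .$$

These functions sum to one, and (2) says that they are nonnegative.

A nonzero vector $a$ in the row space of $A$ is *elementary* if its support is inclusion-minimal. We scale elementary vectors to have coprime integral entries. The value $\beta_a:=a^Tx$ is the same integer for all solutions of $Ax=b$. We need the following extension of Hoffman's circulation theorem.

**Lemma 1** ([15, Theorem 22.6]). *Let $B\subset\mathbb R^n$ be a product of nonempty compact intervals and $\lambda\in\mathbb R$. Then $Az=\lambda b$ has a solution in $B$ if and only if $\max_{z\in B}a^Tz\ge\lambda\beta_a$ for all elementary vectors $a$.*

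**Remark 2.** By Cramer's rule, the entries of an elementary vector are bounded in absolute value by the largest absolute value of a subdeterminant of $A$. If $A$ is totally unimodular, they lie in $\{0,\pm1\}$.

A $0/1$-matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. A graph is balanced if the incidence matrix of its maximal cliques is. A *clique sum* glues two graphs along a clique and keeps all edges. A *universal node* is adjacent to all other nodes. The next facts are standard; see also [16].

**Lemma 3** ([2,5,16]).

*(a) A $0/1$-matrix with consecutive ones in each column is totally unimodular.*

*(b) If $A$ is balanced, then $\{x\ge0: Ax=\mathbf 1\}$ is integral.*

*(c) The stable set polytope $\mathrm{STAB}(G)$ of a perfect graph is described by $x\ge0$ and $x(K)\le1$ for the maximal cliques $K$. Chordal graphs, comparability graphs and their complements are perfect.*

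*(d) The maximal cliques of a chordal graph can be arranged in a tree so that the cliques containing any fixed node form a subtree.*

For a perfect graph $G$ we write $\mathrm{STAB}(G)$ in the form (1), with one slack $s_K=1-x(K)$ for each maximal clique. Given two nodes $u,v$, we abbreviate $Q(G):=Q(\mathrm{STAB}(G))$. If $u,v$ are nonadjacent, $Q(G)$ is full-dimensional in the space of the node variables and $y$. Each facet then has a unique inequality with coprime integral coefficients. We call the absolute value of its $y$-coefficient the *height* of the facet.

## 3. Complete description

The usual disjunctive formulation [1] splits a point of $Q(P)$ into four parts, one for each pattern. We first observe that two separate splittings into two parts are enough.

**Lemma 4.** *Let $(x,y)$ satisfy (1) and (2). Suppose that for $\alpha=(1,1)$ and for $\alpha=(1,0)$ the system*

$$Az=\lambda_\alpha b,\qquad (z_u,z_v)=\lambda_\alpha\alpha,\qquad 0\le z_j\le x_j,\quad j\in I, \tag{5}$$

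*has a solution. Then $(x,y)\in Q(P)$.*

**Proof.** By (2), a solution satisfies $0\le z\le x$ in all coordinates. As $P$ is nonempty and bounded, $\{z\ge0:Az=\lambda b\}=\lambda P$ for all $\lambda\ge0$. Hence $z=\lambda_\alpha p$ and $x-z=(1-\lambda_\alpha)p'$ with $p,p'\in P$. Write $p$ and $p'$ as convex combinations of integral points of $P$. If $\lambda_\alpha>0$, then $(p_u,p_v)=\alpha$, so all points used for $p$ have pattern $\alpha$. Thus $x$ is a convex combination in which pattern $\alpha$ has weight at least $\lambda_\alpha$.

For $\alpha=(1,1)$ this gives $(x,y')\in Q(P)$ with $y'\ge y$. For $\alpha=(1,0)$ it gives $(x,y'')\in Q(P)$ with $x_u-y''\ge x_u-y$, that is, $y''\le y$. The claim follows by convexity. $\square$

For an elementary vector $a$ put $g_a(\alpha):=\beta_a-a_u\alpha_1-a_v\alpha_2$. On $P$ we have

$$\sum_{j\in I}a_jx_j=g_a(x_u,x_v). \tag{6}$$

**Lemma 5.** *The polytope $Q(P)$ is described by (1), (2) and*

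$$\sum_{j\in I}a_j^+x_j\ \ge\sum_{\alpha\in\{0,1\}^2}g_a(\alpha)^+\,\lambda_\alpha,\qquad a\text{ elementary}. \tag{7}$$

*The coefficient of $y$ in (7) has absolute value at most $|a_u|$.*

**Proof.** At an integral point with pattern $\alpha$, the left-hand side of (7) is nonnegative, and by (6) it is at least $g_a(\alpha)$. So (7) is valid.

Conversely, (2) and (7) imply $\sum_{j\in I}a_j^+x_j\ge\lambda_\alpha g_a(\alpha)$ for all $a$ and $\alpha$. Equivalently,

$$\sum_{j\in I}a_j^+x_j+\lambda_\alpha(a_u\alpha_1+a_v\alpha_2)\ge\lambda_\alpha\beta_a .$$

The left-hand side is the maximum of $a^Tz$ over the box in (5). So (5) is solvable by Lemma 1, and Lemma 4 applies.

The coefficient of $y$ is $[g_a(1,1)^+-g_a(0,1)^+]-[g_a(1,0)^+-g_a(0,0)^+]$. Both brackets lie between $0$ and $-a_u$, which proves the last claim. $\square$

**Theorem 6.** *If $A$ is totally unimodular, then (QP) is a complete description of $Q(P)$.*

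**Proof.** We show that (QP) implies (7). By Remark 2, $a\in\{0,\pm1\}^n$. Let $J$ and $J'$ be the sets of $j\in I$ with $a_j=1$ and $a_j=-1$, respectively.

If $g_a\le0$ on $\{0,1\}^2$, then (7) reads $x(J)\ge0$. If $g_a\ge0$ on $\{0,1\}^2$, its right-hand side is $g_a(x_u,x_v)$, and by (6) it is equivalent to $x(J')\ge0$.

Otherwise $g_a$ takes both signs. It is integral and changes by at most one when one entry of the pattern changes. So it equals $1$ at some pattern $\alpha$, equals $-1$ at the opposite pattern $\bar\alpha$, and vanishes at the other two. Then (6) reads $x(J)-x(J')=\lambda_\alpha-\lambda_{\bar\alpha}$. Inequality (7) reads $x(J)\ge\lambda_\alpha$, which is therefore equivalent to $x(J')\ge\lambda_{\bar\alpha}$.

Replacing $a$ by $-a$ if necessary, we may assume $\alpha_1=1$. As $\lambda_{11}-\lambda_{00}=x_u+x_v-1$ and $\lambda_{10}-\lambda_{01}=x_u-x_v$, the inequality is one of (3) and (4). $\square$

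**Remark 7.** Inequalities (3) and (4) are Chvátal–Gomory cuts for (1)–(2). Indeed, $\lambda_\alpha+\lambda_{\bar\alpha}\le1$ gives $2\lambda_\alpha\le1+x(J)-x(J')\le 1+2x(J)$, and we may round down $\lambda_\alpha-x(J)\le\frac12$. So (1)–(2) has Chvátal rank at most one in the totally unimodular case.

If $A$ is the incidence matrix of a digraph, the two systems (5) are flow problems. When one of them is infeasible, a minimum cut provides a vector $a\in\{0,\pm1\}^n$ violating (7). Hence two maximum flow computations separate (3) and (4).

Clique matrices of chordal graphs need not be totally unimodular, but the description carries over to them.

**Corollary 8.** *If $G$ is chordal, then (QP) is a complete description of $Q(G)$.*

**Proof.** In the tree of Lemma 3(d) take a path from a clique containing $u$ to a clique containing $v$. By Lemma 3(a), the cliques on this path define a totally unimodular subsystem. Its inequalities (3) and (4) belong to (QP).

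Let $(x,y)$ satisfy (QP). By Theorem 6 there is a random subset $X$ of the nodes of these cliques that meets each of them at most once, has marginals $x$, and contains both $u$ and $v$ with probability $y$.

Process the other cliques $K$ by increasing distance from the path. The set $S$ of nodes of $K$ treated before lies in one earlier clique. So $X$ misses $S$ with probability $1-x(S)$. In that event add at most one node of $K\setminus S$, choosing $w$ with probability $x_w/(1-x(S))$. This is possible because $x(K)\le1$. In the end $X$ is a stable set with the required marginals, and the probability of $\{u,v\}\subseteq X$ is still $y$. $\square$

## 4. Universality

Inequality (3) comes from an equation with unit coefficients. The next lemma shows that, under suitable conditions, the equations of the same form with arbitrary nonnegative coefficients make up a normal cone of $Q(P)$.

For disjoint $J,J'\subseteq I$ let $C(J,J')$ be the cone of all $(t,t',\gamma)\in\mathbb R_+^J\times\mathbb R_+^{J'}\times\mathbb R_+$ with

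$$\sum_{j\in J}t_jx_j-\sum_{j\in J'}t'_jx_j=\gamma\,(x_u+x_v-1)\qquad\text{for all }x\in P. \tag{8}$$

To such a triple we assign the following affine function on $Q(P)$:

$$\sigma:=\sum_{j\in J}t_jx_j-\gamma\lambda_{11}=\sum_{j\in J'}t'_jx_j-\gamma\lambda_{00}. \tag{9}$$

It is nonnegative, because at every integral point one of $\lambda_{11},\lambda_{00}$ vanishes.

**Lemma 9.** *Assume the following.*

*(i) For each $L\in\{J,J'\}$, some point of $P$ has exactly $L$ as its set of zero coordinates, and the functions $x_j$, $j\in L$, are linearly independent on $P$.*

*(ii) Some triple in $C(J,J')$ has $\gamma>0$ and $\sigma\not\equiv0$.*

*Then (9) is a linear isomorphism from $C(J,J')$ onto $\mathcal N(Q(P),F)$ for a face $F$ of $Q(P)$.*

**Proof.** Let $P_0$ and $P_1$ be the faces of $P$ given by $x(J)=0$ and $x(J')=0$. Let $\sigma^*$ and $\gamma^*$ belong to the triple in (ii). Since $\sigma^*\ge0$, no integral point of $P_0$ has pattern $(1,1)$ and no integral point of $P_1$ has pattern $(0,0)$. Let $F$ be the smallest face of $Q(P)$ containing $(x,x_ux_v)$ for all integral $x\in P_0\cup P_1$. Then every function (9) vanishes on $F$.

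The midpoint $\bar x$ of the two points in (i) is strictly positive. So it lies in the relative interior of $P$. Moreover, $F$ contains a point $(\bar x,\bar y)$.

Now let $\sigma=f(x)-\gamma y$ lie in $\mathcal N(Q(P),F)$, with $f$ affine. Suppose $\gamma<0$. Then $\gamma^*\sigma+|\gamma|\sigma^*$ does not involve $y$, is nonnegative on $P$ and vanishes at $\bar x$. Hence it vanishes identically. This forces $\sigma^*\equiv0$, a contradiction, so $\gamma\ge0$. Applying this to a representation of the zero function and to its negative shows that $\gamma$ is determined by $\sigma$.

The function $f=\sigma+\gamma\lambda_{11}$ is nonnegative on $P$ and vanishes on $P_0$. Linear programming duality and complementary slackness at the first point in (i) give $f=\sum_{j\in J}t_jx_j$ on $P$, with $t\ge0$. Likewise, $f-\gamma(x_u+x_v-1)=\sigma+\gamma\lambda_{00}$ is nonnegative on $P$ and vanishes on $P_1$. So it equals $\sum_{j\in J'}t'_jx_j$ with $t'\ge0$. This gives (8) and (9). The vectors $t,t'$ are unique by linear independence. $\square$

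For a set $\mathcal E\subseteq[k]^3$ define

$$C(\mathcal E):=\{\xi\in\mathbb R_+^k:\ \xi_i+\xi_j=\xi_l\text{ for all }(i,j,l)\in\mathcal E\}.$$

We use the following standard reduction. The zero cone is $\mathcal N(R,R)$ for every polytope $R$, so we disregard it from now on.

**Lemma 10.** *Every nonzero pointed rational cone is linearly isomorphic to a cone $C(\mathcal E)$ with $k\ge2$ that contains a strictly positive vector and satisfies $\xi_i\le\xi_k$ for all $i$.*

**Proof.** Write the cone as $\{z:Mz\ge0\}$ with $M$ rational. The map $z\mapsto Mz$ is injective and sends the cone to $\{\xi\ge0:B\xi=0\}$ for an integral matrix $B$. Delete the coordinates that vanish on the whole cone. Then there is a strictly positive solution, and each nontrivial equation equates two nonempty sums with positive integral coefficients.

Compute these sums by doubling and adding, with a new variable for every step. Express the equality of two results $\xi_i,\xi_j$ by $\xi_i+\xi_i=\xi_l$ and $\xi_j+\xi_j=\xi_l$, with a new variable $\xi_l$. Finally, add up all variables and double the result to obtain $\xi_k$. Every new variable is a nonzero nonnegative combination of the original ones, which proves the claim. $\square$

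### 4.1. Comparability graphs

**Theorem 11.** *For every pointed rational cone $C$ there are a $K_4$-free comparability graph $G$, nonadjacent nodes $u,v$ and a face $F$ of $Q(G)$ such that $\mathcal N(Q(G),F)$ is linearly isomorphic to $C$. If $C=C(\mathcal E)\subseteq\mathbb R^k$ contains a strictly positive vector, then $O(k+|\mathcal E|)$ nodes suffice.*

**Proof.** By Lemma 10 it suffices to treat such a cone $C(\mathcal E)$.

*The graph.* We first build a digraph $H$. For each $i\in[k]$ take a directed path $W_i$ from $u$ to $v$. For each triple in $\mathcal E$ take a *fork*. It consists of a directed path from $u$ to a branching node, the *stem*, and two directed paths from there to $v$, the *prongs*. These paths are otherwise disjoint, and all directed $u$–$v$-paths have odd length.

Every node $w\neq v$ is reached from $u$ by a unique directed path, of length $\rho(w)$. Call $w$ *lower* if $\rho(w)$ is even and *upper* otherwise, and call $v$ upper. An arc is *rising* if it leads from a lower to an upper node, and *falling* otherwise.

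In the fork of $(i,j,l)$ mark one upper node on each prong and one on the stem. Pair these three nodes with newly marked lower nodes on $W_i$, $W_j$ and $W_l$, respectively. We choose the lengths so that $u$, $v$, the branching nodes and the marked nodes have pairwise distance at least three. This requires $O(k+|\mathcal E|)$ nodes.

Put the lower end of every arc below its upper end, identify the two nodes of every marked pair, and take the transitive closure. Each identified node lies above two minimal elements and below two maximal elements. All other nodes are minimal or maximal. So the comparability graph $G$ is $K_4$-free. Its maximal cliques are the arcs without a marked end and four triangles at each identified node.

At an identified node the two falling arcs together form one of these triangles, and so do the two rising arcs. Let $J$ consist of the falling arcs without a marked end and the falling triangles. Define $J'$ in the same way from the rising arcs. We regard $J$ and $J'$ as sets of slack coordinates.

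*Condition (i).* Every arc of $H$ has an end with exactly one entering and one leaving arc. One of these two is rising and the other is falling. Hence every clique in $J$ has a node in no other clique of $J$, and the same holds for $J'$. This gives linear independence.

For $\tau:V(H)\to(0,1)$ define a point $x$ as follows. Put $x_w=\tau(w)$ for unmarked lower nodes and $x_w=1-\tau(w)$ for unmarked upper nodes. The node obtained from an upper node $c$ of a fork and a lower node $c'$ of some $W_i$ gets the value $\tau(c')-\tau(c)$. Call $\tau(\text{upper end})-\tau(\text{lower end})$ the *gap* of an arc. The slack of a maximal clique is then the sum of the gaps of its one or two arcs.

For $J$ put $\tau(u)=0.1$ and $\tau(v)=0.9$. On the other nodes let $\tau$ be a strictly increasing function of $\lceil\rho/2\rceil$, with values in $(0.2,0.4)$ on the forks and in $(0.6,0.8)$ on the paths $W_i$. All node variables are positive, falling arcs have gap zero, and rising arcs have positive gap. So the zero coordinates are exactly $J$.

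For $J'$ put $\tau=0.9$ on $u$ and its neighbours, and $\tau=0.1$ on $v$ and its neighbours. On the other nodes let $\tau$ be a strictly decreasing function of $\lfloor\rho/2\rfloor$, with the same two ranges. Now rising arcs have gap zero and falling arcs have positive gap. So the zero coordinates are exactly $J'$.

*The cone.* Equation (8) reads

$$\sum_{K\in J}t_K(1-x(K))-\sum_{K\in J'}t'_K(1-x(K))=\gamma\,(x_u+x_v-1).$$

Give each arc of $H$ the weight $t_K$ or $t'_K$ of its clique. The coefficients of the node variables on both sides agree if and only if these weights form a $u$–$v$-flow of value $\gamma$. By construction, the two nodes of a marked pair carry the same flow. The constant terms then agree as well: every directed $u$–$v$-path has one more rising arc than falling arcs, and each identification lowers $t(J)$ and $t'(J')$ by the same amount.

Such a flow is determined by its values $\xi_i$ on the paths $W_i$. The only conditions are $\xi\ge0$ and conservation at the branching nodes, which says $\xi_i+\xi_j=\xi_l$. Hence $C(J,J')$ is isomorphic to $C(\mathcal E)$.

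For strictly positive $\xi$ we have $\gamma>0$, and $\sigma$ takes the value $t(J)>0$ at the empty stable set. So (ii) holds, and Lemma 9 completes the proof. $\square$

If $\varphi_w$ denotes the flow through $w$, the inequality $\sigma\ge0$ in this proof is

$$\sum_{w\ne u,v}\varphi_wx_w+\gamma y\le t(J). \tag{10}$$

**Corollary 12.**

*(a) Every finite list of positive integers occurs among the coprime integral coefficients of a facet of $Q(G)$, for some $K_4$-free comparability graph $G$.*

*(b) The largest height of a facet of $Q(G)$, over all $K_4$-free perfect graphs with at most $\nu$ nodes, is $2^{\Theta(\nu)}$.*

*(c) There are $K_4$-free comparability graphs with at most $\nu$ nodes for which (1)–(2) has Chvátal rank $\Omega(\nu/\log\nu)$.*

**Proof.** (a) Generate the given multiples of $\xi_1$ by doubling and adding. Then $C(\mathcal E)$ is a ray, so (10) defines a facet. For $\xi_1=1$ its coefficients are integers and include $1$.

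(b) The equations $\xi_i+\xi_i=\xi_{i+1}$, $i\in[k-1]$, give a graph with $O(k)$ nodes and a facet (10) of height $\gamma\ge2^{k-1}$. Conversely, the clique matrix of a $K_4$-free graph has at most three ones per row. By Hadamard's inequality its subdeterminants are at most $3^{\nu/2}$ in absolute value. By Remark 2 and Lemma 5, this bounds all heights.

(c) We track a point through the successive closures, as in [6]. Take the graph from (b), with $\nu$ nodes and a facet of height $\gamma\ge2$. Let $(\bar x,\bar y)$ be the average of $\nu+1$ affinely independent vertices of this facet. Consider a valid inequality $f(x)-\gamma'y\ge0$ with integral coefficients and $\gamma'>0$, and let $s$ be its slack at $(\bar x,\bar y)$. Either $s\ge1/(\nu+1)$, or $s=0$. In the latter case the inequality is a multiple of the facet inequality, so $\gamma'\ge\gamma$.

Put $\varepsilon_r=(\nu+2)^{-r-1}$. We claim that $(\bar x,\bar y+\varepsilon_r)$ lies in the $r$-th Chvátal closure whenever $(\nu+2)^r\le\gamma$. Only inequalities with $\gamma'>0$ can be violated. Those in (2) have $\gamma'=1<\gamma$, which settles $r=0$.

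Let $r\ge1$. A cut in round $r$ satisfies $f(x)-\gamma'y>-1$ on the previous closure, so $\gamma'\varepsilon_{r-1}<s+1$. Since $\gamma\varepsilon_{r-1}\ge1$, the case $s=0$ is impossible. Hence $s+1\le(\nu+2)s$ and $\gamma'\varepsilon_r<s$, proving the claim. None of these points lies in $Q(G)$. So the rank exceeds $\log\gamma/\log(\nu+2)$. $\square$

The construction also has a consequence that involves no quadratic term.

**Corollary 13.** *Every pointed rational cone is linearly isomorphic to a normal cone of $\mathrm{STAB}(G^+)$, where $G^+$ arises from a $K_4$-free comparability graph by adding one edge.*

**Proof.** Take $G$ and $F$ from Theorem 11, and obtain $G^+$ by adding a node $z$ adjacent to $u$ and $v$. Deleting $zv$ leaves a $K_4$-free comparability graph, in which $z$ lies above $u$.

The invertible affine map $(x,y)\mapsto(x,x_z)$ with $x_z=\lambda_{00}$ sends $Q(G)$ into $\mathrm{STAB}(G^+)$. The remaining vertices of $\mathrm{STAB}(G^+)$ arise from image points by lowering $x_z$ from $1$ to $0$. By the second expression in (9), this does not decrease any $\sigma$. So the affine functions that are nonnegative on $\mathrm{STAB}(G^+)$ and vanish on the image of $F$ are exactly the functions (9). They form the normal cone of the smallest face containing this image. $\square$

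### 4.2. Balanced matrices

For balanced matrices we use paths with forbidden turns. A *network* is an acyclic digraph with a source having two leaving arcs $u,\bar u$ and a sink having two entering arcs $v,\bar v$. Every other node has entering and leaving arcs, and is either *ordinary* or a *switch*.

A switch has entering arcs $\ell,m,h$ and leaving arcs $\ell',m',h'$ (low, middle and high). One of $m,m'$ may be missing. A *route* is a directed source–sink path that uses neither the turn $\ell h'$ nor the turn $h\ell'$ at any switch.

Let $C(\mathcal E)$ be as in Lemma 10. We build a network $D$ from directed paths $W_0,\dots,W_k$, called *wires*. The wire $W_0$ starts with $u$ and ends with $\bar v$. The wire $W_k$ starts with $\bar u$ and ends with $v$. The arcs $\ell,\ell'$ of every switch lie on $W_0$. We create the inner nodes in the following order, which is a topological order.

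1. For each $i\in[k-1]$ create a switch with $h,h'$ on $W_k$ and without $m$. Its arc $m'$ starts $W_i$.
2. For each $(i,j,l)\in\mathcal E$ create an ordinary node on $W_i$, a switch with $h,h'$ on $W_l$, and an ordinary node on $W_j$. The arc $m$ comes from the first of these nodes, and $m'$ leads to the last.
3. For each $i\in[k-1]$ create a switch with $h,h'$ on $W_k$ and without $m'$. Its arc $m$ ends $W_i$.

In addition, immediately before each switch we place an ordinary node on the wire of its arc $h$, and immediately after it we place one on $W_0$.

Let $K_p$ be the set of arcs leaving the source and the first $p$ inner nodes towards later nodes, so that $K_0=\{u,\bar u\}$. If the $p$-th inner node is a switch $w$, put $Z_w:=K_{p-1}\cap K_p$. Let $P(D)$ be the set partitioning polytope of the nonnegative solutions of

$$x(K_p)=1,\qquad x(Z_w)+x_h+x_{\ell'}+s_w=1,\qquad x(Z_w)+x_\ell+x_{h'}+s'_w=1, \tag{11}$$

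for all $p$ and all switches $w$. The first equations define a unit flow, so the integral points are the routes. On a route, $s_w$ indicates the turns $\ell m',mm',mh'$ at $w$, and $s'_w$ indicates the turns $m\ell',mm',hm'$.

**Theorem 14.** *For every pointed rational cone $C$ there are a balanced matrix $A$, two columns $u,v$ and a face $F$ of $Q(P)$, where $P=\{x\ge0:Ax=\mathbf 1\}$, such that $\mathcal N(Q(P),F)$ is linearly isomorphic to $C$.*

**Proof.** We take $C=C(\mathcal E)$ and $P=P(D)$.

*The matrix is balanced.* Suppose not, and take a minimal square submatrix of odd order with two ones per row and column. It is the incidence matrix of an odd cycle. So its determinant is $\pm2$, no two of its rows share two columns, and it has no column $s_w$ or $s'_w$.

Assume that it contains at most one of the two rows of each switch. Placing that row between $K_{p-1}$ and $K_p$ makes the ones in every column consecutive, contradicting Lemma 3(a).

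So it contains both rows of some switch $w$. They share at most one column, hence $h$ or $\ell'$ is a column. Because of the additional nodes, the only other row containing $h$ is $K_{p-1}$, and the only other row containing $\ell'$ is $K_p$. So one of these rows is present. A column from $Z_w$ would then have three ones, and hence there is none. It follows that $\ell,h,\ell',h'$ are all columns and that $K_{p-1},K_p$ are both rows. These four rows and columns form a cycle of even order, a contradiction.

In particular, $P$ is integral by Lemma 3(b). We apply Lemma 9 with $J$ the set of coordinates $s_w$ and $J'$ the set of coordinates $s'_w$.

*Condition (i).* A route has all $s_w=0$ if and only if it uses only the turns $\ell\ell',m\ell',hm',hh'$ at switches. Every arc at a switch belongs to one of these turns. So every arc and every allowed turn can be extended to a route using only these turns at the other switches.

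Consequently, the average of all routes with $s=0$ is positive on every arc. It is also positive on every $s'_w$, because $m\ell'$ or $hm'$ exists at $w$. Extending $mh'$ or $\ell m'$ gives a route on which $s_w$ is the only nonzero coordinate in $J$. This proves (i) for $J$. For $J'$ argue in the same way with the turns $\ell\ell',\ell m',mh',hh'$.

*The cone.* Let $(t,t',\gamma)\ge0$. Assign levels $d$ to the arcs of a route as follows. Start with $d(u)=0$ or $d(\bar u)=\gamma$, keep the level at ordinary nodes, and add $t_ws_w-t'_ws'_w$ at each switch $w$. Equation (8) says exactly that every route ends with $d(\bar v)=0$ or $d(v)=\gamma$.

In this case the level of an arc does not depend on the route, since any two initial parts ending with that arc can be completed by the same final part. So $d$ is constant on the arcs at each ordinary node, and at each switch

$$d(\ell')=d(\ell),\quad d(m)=d(\ell)+t'_w,\quad d(m')=d(\ell)+t_w,\quad d(h)=d(h')=d(\ell)+t_w+t'_w,$$

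where the condition on a missing arc is omitted. Conversely, any levels satisfying all these conditions yield (8), and they determine $(t,t',\gamma)$ linearly.

In $D$ this means that $d$ has a constant value $\xi_i$ on each wire $W_i$, with $\xi_0=0$ and $\xi_k=\gamma$. Steps 1 and 3 require $0\le\xi_i\le\xi_k$. Step 2 requires $\xi_i,\xi_j\ge0$ and $\xi_i+\xi_j=\xi_l$. By the choice of $\mathcal E$ in Lemma 10, $C(J,J')$ is isomorphic to $C(\mathcal E)$.

For (ii), let $\xi$ be strictly positive. Take the route that starts with $u$, follows all of $W_1$, and then returns to $W_0$ and stays there. It has $y=0$ and $\sigma\ge\xi_1>0$. $\square$

Let $G(D)$ be the graph on the arcs of $D$ in which two arcs are adjacent if they occur in a common row of (11). It is obtained from the graphs induced on $K_{p-1}\cup K_p$ by clique sums along the sets $K_p$.

At an ordinary node such a piece consists of two overlapping cliques. At a switch $w$ it consists of the induced cycle $\ell,h,\ell',h'$ and the clique $Z_w$, which is completely joined to it. The nodes $m$ and $m'$, when present, are attached to the cliques $Z_w\cup\{\ell,h\}$ and $Z_w\cup\{\ell',h'\}$. Thus every maximal clique is a row of (11), and $G(D)$ is balanced. The face of $\mathrm{STAB}(G(D))$ on which all $K_p$ are tight is $P(D)$.

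This structure yields the classification announced in Section 1.

**Theorem 15.** *Let $\mathcal G$ be a class of perfect graphs that is closed under taking induced subgraphs, forming clique sums and adding a universal node.*

*(a) If all graphs in $\mathcal G$ are chordal, then (QP) describes $Q(G)$ for every $G\in\mathcal G$ and all nodes $u\neq v$.*

*(b) Otherwise the polytopes $Q(G)$, for $G\in\mathcal G$ and all choices of $u,v$, form a universal family.*

**Proof.** Part (a) is Corollary 8. In case (b), $\mathcal G$ contains a chordless cycle of length at least four. Its length is even by perfection, say $2r$. The class also contains all complete graphs, and this cycle completely joined to any clique. If $r=2$, it therefore contains $G(D)$, and the proof of Theorem 14 applies to the face $Q(P(D))$ of $Q(G(D))$.

Let $r\ge3$. At each switch $w$ replace the edge $\ell h'$ of $G(D)$ by a path $\ell,c_1,\dots,c_{2r-4},h'$, and join the new nodes to all of $Z_w$. The resulting graph $G$ is a repeated clique sum of members of $\mathcal G$, so $G\in\mathcal G$.

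Consider the face of $\mathrm{STAB}(G)$ on which all cliques $K_p$, $Z_w\cup\{\ell,c_1\}$ and $Z_w\cup\{c_j,c_{j+1}\}$ are tight. There $x_{c_j}=1-x(Z_w)-x_\ell$ for odd $j$, and $x_{c_j}=x_\ell$ for even $j$. So the edge $c_{2r-4}h'$ forbids exactly the turn $\ell h'$. Dropping the new coordinates is thus an affine isomorphism from this face onto $P(D)$, and it preserves $x_u$ and $x_v$. Hence $Q(P(D))$ is affinely isomorphic to a face of $Q(G)$, and universality follows as before. $\square$
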